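# The Approximation Threshold of a Sample Size Problem in Stochastic Programming

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Prékopa and Hou (2003) estimate the optimum of an $m\times n$ linear program by substituting sample means for its technology coefficients. They ask for the cheapest sample sizes that give a prescribed accuracy and confidence, and they replace this problem by a convex one. We determine how much the replacement can lose, and show that no efficient method has an asymptotically better guarantee in terms of $d=m+n$, unless P = NP.

We assume positive coefficients, independent normal errors with known variances, and a fixed confidence level $1-\alpha>1/2$ on each side. The matrix and the accuracy are part of the input. Put $z=\Phi^{-1}(1-\alpha)$. For equal prices and variances, the convex problem comes within a factor $(2+o(1))\,d\ln d/z^2$ of the least cost. Achieving any smaller leading constant is NP-hard, even for programs with nearly uniform primal and dual solutions. Without any complexity assumption, no larger convex set of valid sample sizes improves the constant. We also find the threshold for unequal prices and variances. If only upper bounds on the variances are known and prices are arbitrary, even the factor $2^d$ is NP-hard to achieve.

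**Keywords:** Stochastic programming, sample size, confidence interval, hardness of approximation, matrix game.

**AMS Subject Classification:** 90C15, 68Q17, 62K05, 62F25, 91A05.

## 1 Preliminaries

Our starting point is the linear programming problem

$$
\max\{x_1+\cdots+x_n\}\quad\text{subject to}\quad Ax\le \mathbf 1,\quad x\ge0, \tag{1}
$$

where $A=(a_{ik})$ is a positive $m\times n$ matrix. Let $\mu^{(0)}$ be its optimum value, and let $x^{(0)},y^{(0)}$ be optimal primal and dual solutions.

An observation of $a_{ik}$ has price $C_{ik}>0$ and a centered normal error of variance $\sigma_{ik}^2>0$. All errors are independent. A *plan* is a matrix $N$ of sample sizes $N_{ik}\ge1$. The sample means form a matrix $A+\xi$, where $\xi_{ik}$ has variance $\sigma_{ik}^2/N_{ik}$. Let $\mu$ be the optimum of (1) with $A+\xi$ in place of $A$, with $\mu=\infty$ if that problem is unbounded.

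Fix $0<\alpha<1/2$. For a tolerance $0<\varepsilon<1$, the problem of Prékopa and Hou (2003), with the same requirements on both sides, is

$$
\begin{array}{l}
\min\ \sum_{i,k}C_{ik}N_{ik}\quad\text{subject to}\\[2pt]
P\big(\mu^{(0)}\le(1+\varepsilon)\mu\big)\ge1-\alpha,\\[2pt]
P\big(\mu^{(0)}\ge(1-\varepsilon)\mu\big)\ge1-\alpha,\qquad N_{ik}\ge1 .
\end{array}\tag{2}
$$

We denote its optimum by OPT. All our lower bounds hold for real plans and all our upper bounds use integer plans, so OPT may be read in either way.

Prékopa and Hou solve the following problem instead, where $\Phi$ is the standard normal distribution function, and then round up or search nearby:

$$
\begin{array}{l}
\min\ \sum_{i,k}C_{ik}N_{ik}\quad\text{subject to}\\[2pt]
\prod_{i}\Phi\Big(\varepsilon\big/\sqrt{\sum_k\sigma_{ik}^2(x_k^{(0)})^2/N_{ik}}\Big)\ge1-\alpha,\\[2pt]
\prod_{k}\Phi\Big(\varepsilon\big/\sqrt{\sum_i\sigma_{ik}^2(y_i^{(0)})^2/N_{ik}}\Big)\ge1-\alpha,\qquad N_{ik}\ge1 .
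\end{array}\tag{3}
$$

Both problems depend on $A$. In their diet example a published table plays the role of $A$ at the planning stage. We likewise give the planner the rational data $A,C,\sigma,\varepsilon$.

**Theorem 1.1** (Prékopa and Hou, 2003). *The feasible set of (3) is convex and is contained in the feasible set of (2).*

They state the inclusion under the hypotheses of the law of large numbers of Prékopa (1972). Among these are bounds on $m/n$ and the condition

$$
n x_k^{(0)}/\mu^{(0)}\le L,\qquad m y_i^{(0)}/\mu^{(0)}\le L\qquad\text{for all } i,k. \tag{4}
$$

Their argument does not need these hypotheses. Let $\Delta_n$ be the probability simplex, and let $v(M)=\min_{x\in\Delta_n}\max_i(Mx)_i$ be the value of the matrix game $M$. We say that row $i$ *pays* $(Mx)_i$ at $x$. We have $\mu^{(0)}=1/v(A)$, and the two events in (2) are

$$
v(A+\xi)\le(1+\varepsilon)v(A),\qquad v(A+\xi)\ge(1-\varepsilon)v(A). \tag{5}
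$$

With $x=x^{(0)}/\mu^{(0)}$ and $y=y^{(0)}/\mu^{(0)}$, the inclusion follows from

$$
\min_k(y^T\xi)_k\le v(A+\xi)-v(A)\le\max_i(\xi x)_i .
$$

Theorem 1.1 does not compare the two optimal costs quantitatively, and I know of no earlier approximation or hardness result for (2). Ryzhov and Powell (2012), Zheng et al. (2018) and Maiti et al. (2023) study sequential sampling for linear programs and games. Guigues et al. (2016) give confidence bounds for optimum values, with lower bounds on their width. The nearest computational work concerns other objectives: $c$-optimal regression designs (see Antoch et al., 2012) and the allocation of variance to maximize expected maxima (Paes Leme et al., 2025).

We need one more known theorem. A *label cover instance* consists of a bipartite graph, a set of labels, and a list of allowed label pairs for each edge. A labeling of the vertices *satisfies* an edge if it gives its endpoints an allowed pair.

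**Theorem 1.2** (Arora et al., 1998; Raz, 1998; see Feige, 1998, for bounded degrees). *For every $\gamma>0$ there is an integer $q$ such that, among instances with $q$ labels and degrees at most $q$, it is NP-hard to distinguish*

- *positive instances, in which some labeling satisfies all edges, from*
- *negative instances, in which every labeling satisfies at most a fraction $\gamma$ of the edges.*

## 2 Main Results

Put

$$
d=m+n,\qquad z=\Phi^{-1}(1-\alpha),\qquad
\Lambda=\frac{\max C_{ik}\sigma_{ik}^2}{\min C_{ik}\sigma_{ik}^2},\qquad
\rho=\frac{2\Lambda\, d\ln d}{z^2}.
$$

We show that $\rho$ is the approximation threshold of problem (2). Below, $J$ is the matrix of ones and $\|\cdot\|$ is the Euclidean norm.

**Theorem 2.1.** *Rounding up an optimal solution of (3) gives a feasible plan of (2) whose cost is at most*

$$
\Big(2+\frac{2\Lambda d\,(1+\ln(d/\alpha))}{z^2}\Big)\mathrm{OPT}=(1+o(1))\,\rho\cdot\mathrm{OPT}\qquad(d\to\infty).
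$$

*An integer feasible plan of (3) with the same guarantee can be found in polynomial time.*

*Proof.* Put $\delta=\varepsilon v(A)$. Let $N$ be feasible for (2), and let $I=\sum N_{ik}/\sigma_{ik}^2$. The set $G=\{M: v(A+M)\le v(A)+\delta\}$ contains $\xi$ with probability at least $\Phi(z)$. By the Neyman–Pearson lemma, for $t>0$,

$$
P(\xi+tJ\in G)\ge\Phi(z-t\sqrt I).
$$

Since $v(M+tJ)=v(M)+t$, the second constraint bounds this probability by $\Phi(-z)$ whenever $t>2\delta$. Thus $I\ge z^2/\delta^2$, and

$$
\mathrm{OPT}\ge \frac{z^2}{\delta^2}\min C_{ik}\sigma_{ik}^2,\qquad \mathrm{OPT}\ge\sum C_{ik}. \tag{6}
$$

Take an integer $b$ between $2\ln(d/\alpha)$ and $2\ln(d/\alpha)+2$. With the normalized solutions $x,y$ of Section 1, set

$$
N_{ik}=\max\{1,\ \lceil b\,\sigma_{ik}^2(x_k+y_i)/\delta^2\rceil\}.
$$

Every factor in (3) is then at least $\Phi(\sqrt b)\ge1-\alpha/d$, so this plan is feasible for (3). It is computable in polynomial time. Since $\sum_{i,k}(x_k+y_i)=d$, it costs at most

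$$
\sum C_{ik}+\frac{bd}{\delta^{2}}\max C_{ik}\sigma_{ik}^2 .
$$

An optimal solution of (3) costs no more. Rounding it up preserves feasibility in (3) and adds at most $\sum C_{ik}$. Comparison with (6) finishes the proof. □

We call approximation within a factor *NP-hard* if a polynomial time algorithm that, for all large $d$, returns a number between OPT and that factor times OPT would imply P = NP.

**Theorem 2.2.** *Fix $0<\eta<1$ and a positive integer valued function $\lambda(d)$ computable in time polynomial in $d$. It is NP-hard to approximate OPT within the factor $(1-\eta)\rho$, even on instances with the following properties:*

*(a) All variances are equal, all prices are $1$ or $\lambda(d)$, and $\Lambda=\lambda(d)$.*

*(b) All entries of $A$ lie in $[1/2,3/2]$, and $\mu^{(0)}=1$.*

*(c) The ratio $m/n$ lies between $1$ and a constant depending on $\eta$, and some optimal pair satisfies (4) with $L=1+\eta$.*

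*If $\lambda$ is polynomially bounded, for example if all prices are 1, then so are all numerators and denominators in the data.*

The idea is as follows. Many *decoy* rows tie with one distinguished row, and their errors spoil the estimate unless they are heavily sampled. A tiny weight on certain *switch* columns would neutralize all decoys at once, but *guard* rows forbid that weight. If the label cover instance is positive, some plan makes the guards fail through their own sampling errors. If it is negative, no plan does.

We first construct the switch. Given $0<\beta\le1/10$, put

$$
\kappa=\lceil300/\beta^2\rceil,\qquad\gamma=\beta/(32\kappa),
$$

and take an instance from Theorem 1.2. By taking disjoint copies we may assume that it has $s=\kappa h$ edges, where the integer $h$ is as large as we need.

Let $F$ be the set of triples consisting of an edge and the two labels of one of its allowed pairs. Each triple assigns labels to two vertices. A *conflict set* is a nonempty set of triples that assign pairwise different labels to one common vertex. In particular, singletons are conflict sets. There are $O(s)$ conflict sets, each of size at most $q$.

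Index $r=|F|+1$ coordinates by $F\cup\{*\}$. Let $W$ be the cone of vectors $w\ge0$ such that

$$
w_*-w_f\le0\quad(f\in F),\qquad \sum_{f\in Q}(w_f-w_*)-w_*\le0\quad(Q\text{ a conflict set}). \tag{7}
$$

The nonzero elements of $W$ are the positive multiples of the vectors $\mathbf 1+\zeta$ with

$$
\zeta\ge0,\qquad\zeta_*=0,\qquad\sum_{f\in Q}\zeta_f\le1\quad\text{for all conflict sets }Q. \tag{8}
$$

The next lemma draws on two known ideas. One is the encoding of label cover by a quadratic program (Feige and Lovász, 1992; Bellare and Rogaway, 1995). The other is that the size of a cone determines how many random constraints it can satisfy (Cover, 1966; Gordon, 1988). Here we need a conclusion that holds for all choices of the variances.

**Lemma 2.1.** *Let $h\ge52/\beta$.*

*(a) Suppose the instance is negative. Let all coordinates of $g_1,\dots,g_h\in\mathbb R^r$ be independent centered normal variables with arbitrary variances, zero included. With probability at least $1-\beta$ we have $\max_i g_i^Tw\ge0$ for all $w\in W$.*

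*(b) Suppose the instance is positive. There is a set $S\subseteq F$ of size $s$ with the following property. Let $g_1,\dots,g_{3h}$ have independent standard normal coordinates on $S$ and vanish elsewhere. With probability at least $1-\beta$, some $w\in W\cap\Delta_r$ satisfies $\max_i g_i^Tw\le-1/(2r)$.*

*Proof.* (a) Let $\zeta$ satisfy (8). Let $\pi_{u,a}$ be the largest $\zeta_f$ among the triples that give label $a$ to vertex $u$, or zero if there are none. For fixed $u$, one maximizing triple for each label gives a conflict set, so $\sum_a\pi_{u,a}\le1$. Label the vertices independently, giving $a$ to $u$ with probability at least $\pi_{u,a}$. The expected number of satisfied edges is at least $\sum_f\zeta_f^2$. Therefore

$$
\|\zeta\|^2\le\gamma s=\beta h/32. \tag{9}
$$

If some $g_i$ is identically zero, there is nothing to prove. Otherwise rescale each $g_i$ so that its variances sum to 1. Then $t_i=g_i^T\mathbf 1$ is standard normal. Put $g=\sum_{i:\,t_i>0}g_i$. Since $E[g_{ik}\mid t_i]=\operatorname{Var}(g_{ik})\,t_i$, all coordinates of $Eg$ are nonnegative. By independence, $E\|g-Eg\|^2\le h$.

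The variable $g^T\mathbf 1=\sum_i\max(t_i,0)$ has mean $h/\sqrt{2\pi}$ and variance at most $h/2$. By the inequalities of Chebyshev and Markov,

$$
g^T\mathbf 1>h/4\quad\text{and}\quad\|g-Eg\|^2\le2h/\beta
$$

hold except with probability $26/h+\beta/2\le\beta$. On this event (9) gives, for every $\zeta$ in (8),

$$
g^T(\mathbf 1+\zeta)\ge g^T\mathbf 1-\|g-Eg\|\,\|\zeta\|>0 .
$$

So $g_i^T(\mathbf 1+\zeta)>0$ for some $i$.

(b) Let $S$ consist of the triples that agree with a satisfying labeling. A conflict set contains at most one of them. Hence (8) holds for every $\zeta$ supported on $S$ with coordinates in $[0,1]$. Let $\Gamma$ be the $3h\times s$ matrix whose rows are the restrictions of the $g_i$ to $S$, and call its columns $\Gamma_f$. Minimizing over these $\zeta$ and using the minimax theorem, we obtain

$$
\min_\zeta\max_i g_i^T(\mathbf 1+\zeta)=\max_{y\in\Delta_{3h}}\Big(\tfrac32\,y^T\Gamma\mathbf 1-\tfrac12\|\Gamma^Ty\|_1\Big). \tag{10}
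$$

Put

$$
R=\sup_{\|y\|\le1}\big(\sqrt{2/\pi}\,s\|y\|-\|\Gamma^Ty\|_1\big)\ge0 .
$$

Symmetrization with independent random signs $e_f$, followed by the contraction principle (Ledoux and Talagrand, 1991), gives

$$
ER\le2E\sup_{\|y\|\le1}\sum_fe_f|\Gamma_f^Ty|\le2E\Big\|\sum_fe_f\Gamma_f\Big\|\le2\sqrt{3hs}.
$$

Thus $\frac32\|\Gamma\mathbf 1\|+\frac12R$ has mean at most $\frac52\sqrt{3hs}\le\beta s/4$, and it is at most $s/4$ with probability at least $1-\beta$. In that case the expression maximized in (10) is at most

$$
\|y\|\Big(\frac s4-\frac s{\sqrt{2\pi}}\Big)\le-\frac{s}{7\sqrt{3h}}\le-1 .
$$

Finally divide $\mathbf 1+\zeta$ by the sum of its coordinates, which is at most $2r$. □

Next we construct the linear program. The constants are chosen in the following order. Take an integer $c\ge3$ with $1/c<\eta$ and

$$
\Big(1-\frac2c\Big)\Big(1+\frac1c\Big)^{-4}\frac c{c+2}>1-\eta. \tag{11}
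$$

Take a rational $z_1$ with $z<z_1\le(1+1/c)z$, and then $0<\beta\le1/10$ with $\beta+\Phi(-z_1)<\alpha$. This fixes $\kappa,\gamma,q$. From now on $s$ is sufficiently large, and $o(1)$ refers to $s\to\infty$, uniformly over all plans.

Put $p=s^c$ and $\ell=cp$. There are $p$ *ordinary* columns and $r$ switch columns, and we write $x=(u,w)$ accordingly. Make a list of homogeneous inequalities $\varphi^Tx\le0$ consisting of (7) and

$$
u_k-u_{k+1}\le0,\qquad k=1,\dots,p,\qquad u_{p+1}=u_1 .
$$

Each inequality contributes one *penalty* row. The other rows, called *main* rows, are a row numbered 0, $\ell$ decoys and $3h$ guards. Thus

$$
n=p+O(s),\qquad m=(c+1)p+O(s),\qquad d=(c+2)p+O(s).
$$

Put $\Lambda=\lambda(d)$, $H=\Lambda d$ and $K=H^{26}$. Define a matrix $U$ whose main rows have the following entries.

| | ordinary columns | switch columns |
|---|---|---|
| row 0 | $0$ | $H^4$ |
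| decoys | $0$ | $-H^{10}$ |
| guards | $0$ | $H^{11}$ |

The penalty row belonging to $\varphi$ is $H^{33}\varphi^T-H^{15}\mathbf 1^T$. Our instance is

$$
\varepsilon=H^{-34},\qquad A=J+\varepsilon U,\qquad\sigma_{ik}=\varepsilon H^{13}.
$$

The price is 1 on the ordinary entries of row 0 and $\Lambda$ elsewhere.

The construction takes polynomial time. Property (a) of Theorem 2.2 and the assertion about the size of the data are immediate. The coefficients of each $\varphi$ are at most $q+1$ in absolute value, so the entries of $A$ lie in $[1/2,3/2]$.

At the uniform distribution on the ordinary columns, every row of $U$ pays at most 0. The uniform distribution on the decoys and guards pays at least 0 in every column, since $\ell\le H$. Hence both distributions are optimal, $v(U)=0$ and $\mu^{(0)}=1$. As $n/p\to1$ and $m/\ell\to1+1/c$, properties (b) and (c) hold.

We work with the scaled errors $X=\xi/\varepsilon$, for which

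$$
\operatorname{Var}X_{ik}=K/N_{ik},\qquad v(A+\xi)=1+\varepsilon\,v(U+X).
$$

Let $\mathcal E$ be the event that each $|X_{ik}|$ is at most $H$ times its standard deviation. Its probability is at least $1-2d^2e^{-H^2/2}=1-o(1)$. On $\mathcal E$ we have $|X_{ik}|\le H^{14}$ for all $i,k$.

The penalty rows serve to confine $x$ to the polytope

$$
T=\{(u,w)\in\Delta_n:\ u_1=\dots=u_p,\ w\in W\}.
$$

We call $\theta=\mathbf 1^Tw$ the *switch weight* of $x$. For a matrix $Y$, put

$$
V(Y)=\min_{x\in T}\ \max_{i\text{ main}}\,((U+Y)x)_i ,
$$

and let $\bar Y_i$ be the average of row $i$ of $Y$ over the ordinary columns.

**Lemma 2.2.** *If all $|Y_{ik}|\le H^{15}/4$, then $V(Y)-1/H\le v(U+Y)\le V(Y)$.*

*Proof.* Put $D=H^{15}$. The main rows of $U+Y$ have entries of absolute value at most $D/2$. On $T$ every penalty row pays at most $-3D/4$. Hence $v(U+Y)\le V(Y)\le D/2$.

Let $x=(u,w)$ be optimal for $U+Y$. Each penalty row gives $H^{33}\varphi^Tx-5D/4\le D/2$, so $\varphi^Tx\le\tau:=2H^{-18}$. In particular, any two coordinates of $u$ differ by at most $p\tau$.

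The vector $w'$ with $w'_*=q+1$ and $w'_f=q+2$ makes every left hand side in (7) at most $-1$. Replace the coordinates of $u$ by their average, add $\tau w'$ to $w$, and normalize the sum to 1. The result is a point $x'\in T$ with

$$
\|x-x'\|_1\le\big(p^2+2(q+2)r\big)\tau\le H^2\tau .
$$

The payment of each main row changes by at most $DH^2\tau/2=1/H$. □

Let $\mathcal B$ be the box of matrices with entries in $[0,H]$ in row 0 and in $[-H,0]$ in all other rows. The cheap plan below works throughout this box, and in particular for $A$ itself.

**Lemma 2.3.** *If the label cover instance is positive, there is an integer plan $N^*$ of cost at most $(z_1^2+o(1))K$ that is feasible for (2) for every true matrix $A+\varepsilon B$ with $B\in\mathcal B$.*

*Proof.* Take $S$ from Lemma 2.1(b). Call an entry *special* if it lies in a guard row and a column of $S$. Put

$$
N^*_{ik}=\begin{cases}
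\lceil z_1^2K/p\rceil&\text{on the ordinary entries of row 0},\\
1&\text{on the special entries},\\
K/H^4&\text{elsewhere.}
\end{cases}
$$

The cost is at most $z_1^2K+p+\Lambda d^2K/H^4=(z_1^2+o(1))K$. Moreover, $\operatorname{Var}\bar X_0\le1/z_1^2$.

Let $X'$ agree with $X$ on the special entries and vanish elsewhere. Put $Y=B+X$. On $\mathcal E$, all entries of $Y-X'$ are at most $2H^3$ in absolute value. By Lemma 2.1(b), with probability at least $1-\beta$ there is a $w\in W\cap\Delta_r$ such that every guard row of $X'$ pays at most $-H^{13}/(2r)\le-H^{12}$ at $(0,w)$. Suppose both events occur.

At any point of $T$ with switch weight $\theta$, row 0 of $U+Y$ pays between

$$
\bar Y_0+\theta(H^4-4H^3)\quad\text{and}\quad\bar Y_0+\theta(H^4+4H^3). \tag{12}
$$

Hence $V(Y)\ge\bar Y_0$.

Now take $\theta=H^{-6}$ and $x=((1-\theta)\mathbf 1/p,\ \theta w)$. A decoy pays at most $2H^3-H^4$, and a guard pays at most $2H^3+H^5-H^6$. Both numbers are below $-2H^3\le\bar Y_0$. So (12) gives $V(Y)\le\bar Y_0+1/H$. By Lemma 2.2,

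$$
|v(U+Y)-\bar Y_0|\le1/H .
$$

The bounds (12) also hold with $B$ in place of $Y$. At $\theta=0$ the other main rows of $U+B$ pay at most $0\le\bar B_0$. Thus $V(B)=\bar B_0$, and a second use of Lemma 2.2 gives

$$
|v(U+B+X)-v(U+B)-\bar X_0|\le2/H .
$$

Row 0 of $U+B$ is nonnegative, so $v(A+\varepsilon B)\ge1$. The tolerance in (5) is therefore at least 1 in the scale of $U$. Each event in (5) fails with probability at most

$$
\beta+o(1)+\Phi\big(-z_1(1-2/H)\big)<\alpha .\qquad\square
$$

**Lemma 2.4.** *Let $N$ be any real plan. Suppose that the label cover instance is negative, or else that the switch columns of $X$ are replaced by zeros. If $P(v(U+X)\le1)\ge1/2$, then $N$ costs at least*

$$
2\Lambda K\,(1-2/c)(1+1/c)^{-2}\,\ell\ln p. \tag{13}
$$

*Proof.* Put $t=1+1/c$. For a decoy $i$, let $N_i$ be the sum of its sample sizes in the ordinary columns, and let $\bar N$ be the average of the $N_i$. Suppose the cost is below (13). Since the cost is at least $\Lambda\ell\bar N$, we have

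$$
t^2\bar N/K\le2(1-2/c)\ln p .
$$

The Cauchy–Schwarz inequality gives $\operatorname{Var}\bar X_i\ge K/N_i$. The function $a\mapsto\Phi(-\sqrt a)$ is convex, because its derivative $-e^{-a/2}/\sqrt{8\pi a}$ increases. So the expected number of decoys with $\bar X_i\ge t$ is at least

$$
\sum_i\Phi\big(-t\sqrt{N_i/K}\big)\ge\ell\,\Phi\big(-\sqrt{2(1-2/c)\ln p}\big)=s^{2-o(1)}.
$$

These events are independent and $h\le s$. By Chebyshev's inequality, with probability $1-o(1)$ there are at least $h$ such decoys. With probability $1-o(1)$, at least $h$ of the $3h$ guards also have $\bar X_i\ge0$.

Condition on the ordinary columns and select $h$ rows of each kind. The switch columns are independent of this selection. Apply Lemma 2.1(a) to the switch errors of each group; its conclusion is trivial if those errors are zero. With overall probability at least $1-2\beta-o(1)$, the following holds at every $x\in T$, where $\theta$ is its switch weight:

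- some guard pays at least $\theta H^{11}$;
- some decoy pays at least $(1-\theta)t-\theta H^{10}$.

If $\theta\ge2H^{-11}$, the first number is at least 2. Otherwise the second is at least $t-3/H$. Hence $V(X)\ge t-3/H$. On $\mathcal E$, Lemma 2.2 then gives $v(U+X)\ge t-4/H>1$. This happens with probability at least $4/5-o(1)$, contrary to the assumption. □

*Proof of Theorem 2.2.* For a positive instance, $\mathrm{OPT}\le(z_1^2+o(1))K$ by Lemma 2.3. For a negative instance, OPT is at least (13), because the first constraint of (2) reads $P(v(U+X)\le1)\ge1-\alpha$.

We have $\ell\ln p=(c/(c+2)+o(1))\,d\ln d$ and $z_1\le(1+1/c)z$. By (11), the quotient of the two bounds exceeds $(1-\eta)\rho$ by a constant factor greater than 1. An approximation within $(1-\eta)\rho$ would therefore distinguish the two cases of Theorem 1.2. □

One might also hope to improve (3) by enlarging its feasible set while keeping convexity. This cannot improve the leading constant, even if the larger set is hard to compute.

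**Theorem 2.3.** *Let $\eta$ and $\lambda$ be as in Theorem 2.2. There are instances with arbitrarily large $d$ and with properties (a)–(c), together with feasible integer plans $N^*$, for which the following hold.*

*(i) Let $\mathcal N$ be a set of real feasible plans of (2). Suppose that $\mathcal N$ is convex and contains the feasible set of (3), or that $\mathcal N$ is closed under increasing the sample sizes. Then every plan in $\mathcal N$ costs at least $(1-\eta)\rho$ times as much as $N^*$.*

*(ii) The plan $N^*$ is feasible for all true matrices in a box with vertex $A$ and sides at least $d\varepsilon$. Over this box $1/\mu^{(0)}$ varies by at least $(d-1)\varepsilon$.*

*Proof.* Use any large positive label cover instance, for example disjoint edges with one allowed pair each. Take $N^*$ from Lemma 2.3. Part (ii) follows from that lemma, since $v(U)=0$, while $v(U+B)\ge H-1/H$ when $\bar B_0=H$.

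For (i), let $N\in\mathcal N$. There is a sequence of plans in $\mathcal N$ whose ordinary entries tend to those of $N$ and whose switch entries tend to infinity. This is clear in the second case. In the convex case, fix a feasible plan of (3) and add $j^2$ to all its switch entries. The resulting plan $N^{(j)}$ is still feasible for (3), and we take $(1-1/j)N+N^{(j)}/j$.

Along the sequence, the errors converge in distribution to the error matrix of $N$ with its switch columns replaced by zeros. The set $\{Y:v(U+Y)\le1\}$ is closed, so it has probability at least $1-\alpha$ under the limit law. By Lemma 2.4, $N$ costs at least (13). The comparison in the preceding proof gives (i). □

In particular, the feasible set of (2) need not be convex, so the logconcavity that Prékopa and Hou prove for (3) fails for (2). Part (ii) shows that the cheap plan does not depend on knowing the optimum value to within the tolerance.

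## 3 The Case of Unknown Variances

Prékopa and Hou suggest using upper bounds when the variances are unknown. The corresponding exact problem requires the constraints of (2) for all standard deviations in the intervals $[0,\sigma_{ik}]$. Call its optimum $\mathrm{OPT}'$. A planner can now no longer rely on large errors.

Every feasible plan of (3) meets this requirement, and $\mathrm{OPT}'\ge\mathrm{OPT}$. So the guarantee of Theorem 2.1 remains valid. Its linear dependence on $\Lambda$ is still unavoidable, although we do not determine the right dependence on $d$.

**Theorem 3.1.** *Let $\lambda$ be as in Theorem 2.2, with $\lambda(d)\ge18d^4$. It is NP-hard to approximate $\mathrm{OPT}'$ within $\Lambda/(18d^4)$ on instances with equal variance bounds and $\Lambda=\lambda(d)$. In particular, for arbitrary prices it is NP-hard to achieve the factor $2^d$.*

*Proof.* Modify the construction of Section 2. Keep the switch columns and the penalty rows for (7), and use a single ordinary column. The only main rows are the $3h$ guards, and all their entries in $U$ are now zero. The price is 1 in the ordinary column and $\Lambda$ in the switch columns. Define $H,K,\varepsilon,A,\sigma$ from the new dimensions by the same formulas. Then $v(U)=0$, and the proof of Lemma 2.2 is unchanged.

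Suppose the label cover instance is negative. Take $dK$ observations of each ordinary entry and one of every other entry. This costs less than $2d^2K$. For any admissible variances, all ordinary entries of $X$ lie in $[-1/2,1/2]$ with probability $1-o(1)$. The ordinary column then gives $V(X)\le1/2$. Lemma 2.1(a), applied to $h$ of the guards, gives $V(X)\ge-1/2$ outside a further event of probability at most $\beta$. By Lemma 2.2, $|v(U+X)|\le1$ with probability at least $1-\beta-o(1)>1-\alpha$. Hence $\mathrm{OPT}'<2d^2K$.

Suppose the instance is positive, and take a plan of cost at most $\Lambda K/(9d^2)$. Each switch entry then has $N_{ik}\le K/(9d^2)$. So there are admissible variances for which $X_{ik}$ has standard deviation $3d$ on the special entries and is zero elsewhere. By Lemmas 2.1(b) and 2.2,

$$
v(U+X)\le-3d/(2r)<-1
$$

with probability at least $1-\beta-o(1)>\alpha$. The plan is infeasible, so $\mathrm{OPT}'\ge\Lambda K/(9d^2)$.

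The two cases differ by a factor greater than $\Lambda/(18d^4)$. For the last assertion take $\lambda(d)=18d^42^d$. □

## 4 An Illustrative Example

The gap between (2) and (3) can be seen without label cover or penalty rows. The numbers below are chosen for ease of checking and are not meant to be realistic.

Let $\alpha=0.1$, $\varepsilon=10^{-15}$, $\sigma_{ik}=0.1$ and $C_{ik}=1$. Then $X=\xi/\varepsilon$ has variances $K/N_{ik}$ with $K=10^{28}$. Put $A=J+\varepsilon U$, where $U$ is the $1002\times11$ matrix in Table 4.1.

| | column 0 | ten switch columns |
|---|---|---|
| row 0 | $0$ | $12000$ |
| 1000 decoys | $0$ | $-2\cdot10^{10}$ |
| one guard | $0$ | $2\cdot10^{12}$ |

*Table 4.1*

The only optimal $x^{(0)}$ is the unit vector of column 0. The first constraint of (3) is $\prod_i\Phi(\sqrt{N_{i0}/K})\ge0.9$. By logconcavity and symmetry, equal sample sizes are the cheapest way to meet it. Since $\Phi(3.7)^{1002}<0.9$, problem (3) needs more than $13700K$ observations.

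Now take $N_{00}=1.8K$, one observation of each switch entry of the guard, and $10^{-6}K$ observations of every other entry. The total is below $1.82K$.

Apart from the ten entries observed once, all errors satisfy $|X_{ik}|\le6000$, except with probability less than $3\cdot10^{-5}$. Except with probability at most $\Phi(0.0202)^{10}<0.0012$, one of those ten entries of $U+X$ is at most $-2\cdot10^{10}$.

Give that column weight $10^{-6}$ and give the rest to column 0. The guard and the decoys then pay less than $-6000$, and row 0 pays at most $X_{00}+0.024$. Row 0 also pays at least $X_{00}$ at every point of the simplex. So each event in (5) fails with probability at most

$$
\Phi(-0.976\sqrt{1.8})+0.0013<0.1 .
$$

The plan is feasible, and it is more than 7500 times cheaper than the solution of (3). For comparison, $\rho$ is about 8540.

Finally, increase the ten sample sizes from 1 to $10^{-6}K$, and suppose that all $|X_{ik}|\le6000$. If the guard pays at most 1, the switch weight is at most $6001/(2\cdot10^{12})$. Decoy $i$ then pays at least $X_{i0}-61$. Some decoy has $X_{i0}\ge1000$, except with probability $\Phi(1)^{1000}$. Thus the additional observations reduce the first probability in (2) from above $0.9$ to below $10^{-4}$.

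## 5 Application in Game Theory

Suppose that the value of a zero-sum game $A$ is estimated by the value of the game of sample means, with an additive tolerance $\delta>0$ and confidence $1-\alpha$ on each side. Adding a constant to all payoffs does not change this problem. We may therefore assume that $A$ is positive and $v(A)>\delta$. By (5), we obtain problem (2) with $\varepsilon=\delta/v(A)$. So $\rho$ is also the approximation threshold for games in which the two players together have $d$ strategies. For square games we have the following.

**Corollary 5.1.** *For $m\times m$ games with equal prices and equal known variances, the least sampling cost can be approximated in polynomial time within $(4+o(1))\,m\ln m/z^2$. For every fixed $0<\eta<1$, approximation within $(2-\eta)\,m\ln m/z^2$ is NP-hard.*

*Proof.* The first assertion is Theorem 2.1. For the second, take the construction of Theorem 2.2 with $\lambda=1$ and with $\eta/2$ in place of $\eta$. Append $m-n$ columns to $U$, with all entries equal to $H^{16}$.

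Under any plan, with probability $1-o(1)$ all sample means in the new columns exceed $H^{15}$, while the old columns give a value at most $H^{15}/2$. The new columns then do not change the value, so the proofs of Lemmas 2.3 and 2.4 still apply. Observing each new entry once adds only $o(K)$ to the cost of $N^*$. Since $m\le d$, the gap exceeds $(2-\eta)\,m\ln m/z^2$. □

The leading constant is thus exact in terms of $m+n$, while a factor of two remains open for square games. All results here concern sample sizes fixed in advance and the estimator of Prékopa and Hou. They make no claim about sequential sampling or other estimators.
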